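\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[titletoc,title]{appendix}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Bn}{\mathcal{B}_{n,d}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\clip}{clip}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\allowdisplaybreaks

\begin{document}

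\title{The sample complexity of closeness testing for Bayesian networks in total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of samples needed to decide whether two unknown Bayesian networks (BNs) are equal or $\varepsilon$-far in total variation. The networks have $n$ binary variables and at most $d$ parents per node, and their graphs are unknown and may differ. With $K=2^{d+1}$, we show that this number is
\[
\min\left\{\frac{n^{4/3}K^{2/3}}{\varepsilon^{8/3}},\ \ \frac{nK^{3/4}}{\varepsilon^2},\ \ \frac{nK^{7/8}}{\varepsilon}+\frac{n\sqrt K}{\varepsilon^2}\right\}
\]
for all $d\le\sqrt n$ and all $\varepsilon$ below an absolute constant. The upper bound holds up to polylogarithmic factors, and the lower bound up to a factor $O((nK)^{\eta})$ for every fixed $\eta>0$. The exponent $7/8$ does not occur in closeness testing of a single table. As a consequence, two BNs on different graphs can require polynomially more samples to compare than two BNs on a common unknown graph.
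\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Closeness testing asks whether two data sets come from the same distribution. For arbitrary distributions on $\{0,1\}^n$ this takes exponentially many samples, so one has to assume some structure. A standard assumption is that both distributions are Bayesian networks (BNs) with at most $d$ parents per node. Each is then described by a directed acyclic graph (DAG) and by $n$ tables with at most $K=2^{d+1}$ entries.

Learning both networks solves the problem with $\Ot(nK/\varepsilon^2)$ samples, where $\varepsilon$ is the total variation distance to be detected. The question of how much a tester can save goes back to Canonne et al.\ \cite{CDKS} and Daskalakis and Pan \cite{DP}. Their general results assume that the two networks share a graph or an ordering of the nodes. Without such an assumption, the best known tester is the recent one of Canonne, Pote, Scarlett and Yang \cite{CPSY}, which uses
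\begin{equation}
\Ot\left(\min\left\{\frac{n^{4/3}K^{2/3}}{\varepsilon^{8/3}},\frac{nK^{3/4}}{\varepsilon^2}\right\}+\frac{n^2}{\varepsilon^4}\right) \label{eq:prior}
\end{equation}
samples. The lower bound to which it is compared there is $\Omega(n\sqrt K/\varepsilon^2)$, from \cite{BCY}. This leaves the optimal rate open. It also leaves open whether allowing different graphs makes the problem any harder.

\paragraph{Contribution.}
We determine the optimal rate up to subpolynomial factors, for all $d\le\sqrt n$ (Theorem \ref{thm:main} and Table \ref{tab:summary}). We give a tester that uses $\Ot(nK^{7/8}/\varepsilon+n\sqrt K/\varepsilon^2)$ samples with no assumption on the two graphs or their tables. For small $\varepsilon$, this saves a factor $K^{1/4}$ even over the bound of \cite{DP} for a common graph. We then construct an ensemble of BNs which shows that the exponent $7/8$ cannot be lowered. The same ensemble shows that, for larger $\varepsilon$, both terms inside the minimum in \eqref{eq:prior} are necessary, while our tester shows that the term $n^2/\varepsilon^4$ is not. Finally, we obtain a polynomial separation between testing on a common graph and testing on different graphs (Corollary \ref{cor:sep}). Our results concern the number of samples only: the tester enumerates pairs of DAGs and is not computationally efficient.

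\section{Related Work}

Closeness testing was introduced by Batu et al.\ \cite{BFRSW}. On a domain of size $K$ its sample complexity in total variation is $\Theta(K^{2/3}/\varepsilon^{4/3}+\sqrt K/\varepsilon^2)$ \cite{CDVV}. Diakonikolas and Kane \cite{DK} treated Hellinger distance. Daskalakis and Pan \cite{DP} proved that squared Hellinger distance is subadditive over a common DAG, which gives a tester with $\Ot(nK^{3/4}/\varepsilon^2)$ samples in that case. They also handled two different trees. Canonne and Yang \cite{CY} and Canonne et al.\ \cite{CPSY} dealt with different graphs by adding tests of local entropies. Lower bounds that are linear in $n$ were obtained in \cite{CDKS,DDK,BCY} by hiding a random matching among the nodes.

Our upper bound follows \cite{CY,CPSY} in using local tests to control the bias of a plug-in log-likelihood. The quantity being estimated is the symmetrized Kullback--Leibler divergence, written as an inner product between a difference of natural parameters and a difference of means. This form was used for BNs by Ghoshal and Honorio \cite{GH} and for Ising models in \cite{DDK}. We also use Maurey's sampling argument \cite{Pisier}, sample compression \cite{LW}, and the leverage score reweighting of Cohen et al.\ \cite{CLMMPS}.

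Our lower bound uses the heavy and light elements of \cite{BFRSW,Valiant,DK}, the address nodes of \cite{CDKS,BCY}, and moment matching in the spirit of \cite{Valiant,WY}. From cryptography it borrows multiplicative secret sharing \cite{BIW}, security against a few probed wires \cite{ISW}, and random wire labels as in garbled circuits \cite{Yao}. No computational assumption is involved. Appendix \ref{app:facts} states the main results that we quote without proof.

\section{Preliminaries}

Let $G$ be a DAG on $[n]$ in which node $i$ has parent set $\pi_i$. A distribution $P$ on $\{0,1\}^n$ is a BN on $G$ if $P(x)=\prod_i p_i(x_i\mid x_{\pi_i})$. The sets $\{i\}\cup\pi_i$ are the \emph{families} of $G$. We write $\Bn$ for the set of BNs on DAGs with at most $d$ parents per node, where $1\le d<n$. A \emph{cell} of $S\subseteq[n]$ is an assignment $z\in\{0,1\}^S$, and $P_S(z)$ is its probability. The notation $\Ot$ hides powers of $\log(nK/\varepsilon)$, and $a\lesssim b$ means $a=O(b)$.

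For two positive distributions $P$ and $Q$, define
\[
R=\frac{P+Q}{2},\qquad f=\log\frac PQ,\qquad g=\frac{P-Q}{P+Q}=\tanh\frac f2 .
\]
We write $\ip ab=\E_R[ab]$ and $\|a\|^2=\ip aa$ for functions, and $|v|$ for the Euclidean norm of a vector. Then $\TV(P,Q)=\E_R|g|\le\|g\|$. The functions $f$ and $g$ have the same sign, and
\begin{equation}
2\le \frac{s}{\tanh(s/2)}\le s+2\qquad\text{for all }s>0. \label{eq:tanh}
\end{equation}
A \emph{labelled draw} $(x,y)$ consists of a uniform sign $y$ and a sample $x$, taken from $P$ if $y=1$ and from $Q$ otherwise. Thus $x\sim R$ and $\E[y\mid x]=g(x)$.

For a signed measure $D$ and a nonnegative measure $F$ on a countable set, let $\|D\|_F^2=\sum_x D(x)^2/F(x)$. This is a norm in $D$ and is nonincreasing in $F$. It is multiplicative under tensor products, and it does not increase when one Markov kernel is applied to both $D$ and $F$. For probability measures, $\chi^2(O\,\|\,F)=\|O-F\|_F^2$.

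\section{Problem Formulation}

A tester knows $n$, $d$ and $\varepsilon$. It receives independent samples from two unknown distributions $P,Q\in\Bn$, and it either accepts or rejects.

\begin{definition}[Sample complexity]
$m^*(n,d,\varepsilon)$ is the least $m$ for which some tester, given $m$ samples from each distribution, accepts with probability at least $2/3$ whenever $P=Q$, and rejects with probability at least $2/3$ whenever $\TV(P,Q)\ge\varepsilon$.
\end{definition}

We write $G$ and $H$ for the DAGs of $P$ and $Q$. \emph{These graphs are unknown and need not have a common topological order, and the conditional probabilities are arbitrary.} We call a tester \emph{valid} if it rejects with probability at most $0.01$ whenever $P=Q$.

\section{Main Results}

We first describe two testers and then the parts of a hard ensemble. Together they give Theorem \ref{thm:main}. All proofs for this section are in Appendix \ref{app:main}.

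\paragraph{Two Testers.}
Both testers take integer parameters $m$ and $\Lambda$. We analyze them under the following assumption, whose last condition is later removed by a coupling.

\begin{assumption}\label{ass:reg}
$\Lambda$ exceeds a sufficiently large absolute constant, $nK\le e^{\Lambda/10}$, and $\Lambda^2\le m\le e^{\Lambda/10}$. If $P\neq Q$, all conditional probabilities in the two networks are at least $e^{-\Lambda}$.
\end{assumption}

The first tester correlates the labels with an estimate of $f$. It succeeds when $g$ has a large second moment.

\begin{lemma}[Linear tester]\label{lem:linear}
Under Assumption \ref{ass:reg}, there is a valid tester with $O(\Lambda^3m)$ samples that rejects with probability at least $0.9$ whenever $\|g\|^2\ge\Lambda^5nK^{3/4}/m$.
\end{lemma}

The second tester uses the fact that $f$ lies in a linear space of dimension at most $2nK$ determined by $(G,H)$. It sets aside about $nK$ samples and projects the remaining labels onto that space.

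\begin{lemma}[Quadratic tester]\label{lem:quad}
Under Assumption \ref{ass:reg}, there is a valid tester with $O(m)$ samples that rejects with probability at least $0.9$ whenever $\Delta=\TV(P,Q)$ satisfies
\[
\Delta\ge\Lambda\max\left\{\|g\|^2,\ \|g\|\sqrt{nK/m}\right\}\qquad\text{and}\qquad m\Delta^2\ge\Lambda^5n\sqrt K .
\]
\end{lemma}

\begin{remark}
Ignoring logarithms, Lemma \ref{lem:linear} leaves only the case $\|g\|^2\le nK^{3/4}/m$. By Cauchy--Schwarz, a set of mass $nK/m$ then carries at most $nK^{7/8}/m$ of the total variation distance. This is the origin of the exponent $7/8$.
\end{remark}

\paragraph{A Hard Ensemble.}
To show that this use of Cauchy--Schwarz is tight, we need a log-likelihood ratio that is a sum of local terms and yet cannot be predicted from any few nodes. Secret sharing over the integers provides one.

\begin{lemma}[Hidden sign]\label{lem:sign}
Fix integers $L>\ell\ge1$. There are constants $k$ and $C_1\ge1$ with the following property. For every integer $M\ge2$ there is a BN on nodes $u_1,\dots,u_k$, each with at most three parents and at most $C_1M^\ell$ values, and a uniformly distributed sign $\sigma=\sigma(u)$ such that:
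\begin{enumerate}
\item[(a)] $\sigma$ is a product of signs, each determined by one node;
\item[(b)] $\sigma=\sum_v\phi_v(u_v)$ almost surely, for functions with $|\phi_v|\le C_1M^{L+1}$;
\item[(c)] $\sigma_S=\E[\sigma\mid u_S]$ satisfies $\E\sigma_S^2\le C_1M^{-2(L-\ell)}$ whenever $|S|\le\ell$.
\end{enumerate}
\end{lemma}

We place this network inside a model of the following kind.

\begin{definition}[Survival model]
A survival model is a BN that consists of a network of \emph{data nodes}, an independent uniform sign $w$, and bits $A_1,A_2,\dots,A_{\mathrm{end}}$. The parents of $A_j$ are $A_{j-1}$, $w$ and one data node, where $A_0=1$, and $A_j=0$ whenever $A_{j-1}=0$. A sample \emph{survives} if $A_{\mathrm{end}}=1$.
\end{definition}

If $O$ is the law of a list of samples, we write $\overline O$ for the law obtained by replacing the sign $w$ of every surviving sample with a fresh uniform sign. The next lemma is the core of the lower bound. It gives survivors a bias of order $\gamma$, while a bounded number of samples has $\chi^2$ signal of order only about $\gamma^8$.

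\begin{lemma}[Masking]\label{lem:mask}
Fix $\theta\in(0,1]$ and an integer $t\ge2$. There is a constant $C$ such that the following holds for all $0<\gamma\le1/C$. There are two random survival models, called the \emph{signal} model and the \emph{flat} model, on one fixed DAG. This DAG has at most $C$ nodes, each with at most three parents and at most $C\gamma^{-\theta}$ values. Let $O_N$ and $F_N$ be the laws of $N$ i.i.d.\ samples from the two models, averaged over the choice of the model. Then:
\begin{enumerate}
\item[(a)] With probability at least $1/2$ the signal model is \emph{informative}. This means that a sample survives with probability at least $1/C$, and that some sign $\sigma$ determined by the data nodes has $\E[w\sigma\mid\text{survival}]=\tanh\gamma$.
\item[(b)] $\overline F_N=F_N$ and $\|O_N-\overline O_N\|_{F_N}\le C^N$ for all $N$, and $\overline O_1=O_1$.
\item[(c)] $\|O_N-\overline O_N\|_{F_N}^2\le C\gamma^{8-\theta}$ for all $N\le t$.
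\end{enumerate}
\end{lemma}

It remains to turn a survival model into two BNs on different graphs. Fix $r\ge8$ and a nonzero vector $a_0\in\F_2^r$. Let $\Vc$ be the set of unordered bases of $\F_2^r$ whose elements sum to $a_0$, and let $V\mapsto V^+$ be a cyclic permutation of $\Vc$. A \emph{pool} is a string of bits $(x_a)_{a\in\F_2^r}$, and $\chi_V(x)=\prod_{a\in V}(-1)^{x_a}$. To \emph{encode a sample with $V\in\Vc$}, we replace its sign $w$ by a random pool. If the sample survives, the pool is uniform subject to $\chi_V(x)=w$. Otherwise it is uniform among the linear maps $a\mapsto x_a$ with $(-1)^{x_{a_0}}=w$.

\begin{lemma}[Hidden parents]\label{lem:parents}
We have $|\Vc|\ge2^{r^2/4}$, and the following hold.
\begin{enumerate}
\item[(a)] A survival model encoded with $V$ is a BN. The bits $x_V$ are roots and replace $w$ as parents, and every other pool bit has parents $x_V$ and $A_{\mathrm{end}}$.
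\item[(b)] Let $O$ be the law of a random finite list of samples, each with a sign and a survival flag. Draw $V$ uniformly from $\Vc$. Encode the first $m$ samples with $V$ and the others with $V'$, where either always $V'=V$ or always $V'=V^+$. The result has $\chi^2$ divergence $\chi^2(O\,\|\,\overline O)/|\Vc|$ from the encoding of $\overline O$, whose law does not depend on $V$ or $V'$.
\end{enumerate}
\end{lemma}

\paragraph{The Optimal Rate.}
We can now state our main result. Let
\[
\Psi=\min\left\{\frac{n^{4/3}K^{2/3}}{\varepsilon^{8/3}},\ \ \frac{nK^{3/4}}{\varepsilon^2},\ \ \frac{nK^{7/8}}{\varepsilon}+\frac{n\sqrt K}{\varepsilon^2}\right\}.
\]

\begin{theorem}[Sample complexity of closeness testing]\label{thm:main}
For all $1\le d<n$ and $\varepsilon\in(0,1)$, we have $m^*(n,d,\varepsilon)=\Ot(\Psi)$. Conversely, there is an absolute constant $\varepsilon_0>0$, and for every $\eta>0$ a constant $c_\eta>0$, such that
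\[
m^*(n,d,\varepsilon)\ \ge\ c_\eta\,(nK)^{-\eta}\,\Psi\qquad\text{whenever } d\le\sqrt n \text{ and } \varepsilon\le\varepsilon_0 .
\]
\end{theorem}

\begin{remark}
The upper bound in the first row of Table \ref{tab:summary} follows from \eqref{eq:prior} and is due to \cite{CPSY}. The lower bound needs some restriction on $d$. For $d=n-1$ the class $\Bn$ contains all distributions, and the smaller rate of \cite{CDVV} applies.
\end{remark}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\toprule
Range of $\varepsilon$ & Order of $\Psi$\\
\midrule
$\varepsilon\ge\sqrt n\,K^{-1/8}$ & $n^{4/3}K^{2/3}/\varepsilon^{8/3}$\\
$K^{-1/8}\le\varepsilon\le\sqrt n\,K^{-1/8}$ & $nK^{3/4}/\varepsilon^2$\\
$K^{-3/8}\le\varepsilon\le K^{-1/8}$ & $nK^{7/8}/\varepsilon$\\
$\varepsilon\le K^{-3/8}$ & $n\sqrt K/\varepsilon^2$\\
\bottomrule
\end{tabular}
\caption{\small The four regimes of Theorem \ref{thm:main}, with $K=2^{d+1}$.}
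\label{tab:summary}
\end{table}

\section{Implications for Related Testing Problems}

We compare the rate with those of two more restricted problems. The proofs are in Appendix \ref{app:cor}.

\paragraph{Uniformity Testing.}
At high accuracy, comparing two unknown BNs costs no more than comparing one BN with the uniform distribution.

\begin{corollary}\label{cor:unif}
There is an absolute constant $c>0$ such that $m^*(n,d,\varepsilon)=\widetilde\Theta(n\sqrt K/\varepsilon^2)$ whenever $d\le c\log n$ and $\varepsilon\le cK^{-3/8}$.
\end{corollary}

\paragraph{Testing on a Common Graph.}
On a common graph, the problem reduces to closeness testing of single tables at a cost that is polynomial in $n$. This fails for different graphs.

\begin{corollary}\label{cor:sep}
Let $n=d^2$ and $\varepsilon=K^{-1/4}$, and let $d\to\infty$. If $P$ and $Q$ share an unknown DAG, then $K^{1+o(1)}$ samples suffice. In general, $m^*(n,d,\varepsilon)=K^{9/8+o(1)}$.
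\end{corollary}

\paragraph{Concluding Remarks.}
Two questions remain. The constants in Lemma \ref{lem:mask} grow quickly as $\theta\to0$, and we do not know whether the factor $(nK)^\eta$ can be replaced by a polylogarithmic one. Also, the tester of \cite{CPSY} runs in time $n^{O(d)}\mathrm{poly}(1/\varepsilon)$, and we do not know whether the rate $\Psi$ can be attained in that time.

\clearpage
\begin{appendices}

\section{Results from the Literature}\label{app:facts}

In addition to \eqref{eq:prior}, which is Theorem 4 of \cite{CPSY}, the proof of Theorem \ref{thm:main} uses the following facts. All constants in them are absolute.

\begin{fact}[Matrix Chernoff bound \cite{Tropp}]\label{fact:chernoff}
Consider a sum of independent positive semidefinite $D\times D$ matrices, each of operator norm at most $\alpha$, whose expectation is the identity. All eigenvalues of the sum lie in $[1/2,2]$ with probability at least $1-2De^{-c/\alpha}$.
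\end{fact}

\begin{fact}[Hanson--Wright inequality \cite{RV}]\label{fact:hw}
Let $y$ be a vector of independent uniform signs, and let $M$ be a matrix with zero diagonal. For $s\ge1$, we have $y^\top My\le C(\sqrt s\,\|M\|_{\mathrm{Frob}}+s\|M\|_{\mathrm{op}})$ with probability at least $1-e^{-s}$.
\end{fact}

\begin{fact}[Coherence-reducing reweighting \cite{CLMMPS}]\label{fact:lev}
Let $X$ be a matrix with $D$ columns and let $\alpha>0$. There is a diagonal matrix $W$ with diagonal entries in $[0,1]$, at most $D/\alpha$ of which differ from $1$, such that the orthogonal projection onto the column space of $WX$ has all diagonal entries at most $\alpha$.
\end{fact}

\begin{fact}[{\cite[Theorem 6.1]{CDKS}}]\label{fact:tree}
For $\varepsilon$ below a constant, $\Omega(n/\varepsilon^2)$ samples are needed to decide whether a BN with in-degree one and unknown graph is uniform or $\varepsilon$-far from uniform. Hence $m^*(n,d,\varepsilon)=\Omega(n/\varepsilon^2)$ for all $d\ge1$.
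\end{fact}

\section{Proofs of Main Results}\label{app:main}

In the first two proofs all implied constants are absolute, so a factor $\Lambda$ dominates any of them. There are at most $e^{\Lambda^2}$ subsets of $[n]$ of size at most $d+1$, and hence at most $e^{2n\Lambda^2}$ candidate pairs of DAGs.

Both testers begin with a \emph{first batch} of $m$ samples from $P$ and $m$ samples from $Q$. Let $N^P_S(z)$ and $N^Q_S(z)$ be its cell counts. For a candidate DAG with parent sets $\pi_i$ and families $S_i$, define
\[
P^+(x)=\prod_{i=1}^n\frac{N^P_{S_i}(x_{S_i})+1}{N^P_{\pi_i}(x_{\pi_i})+1},\qquad
P^-(x)=\prod_{i=1}^n\frac{N^P_{S_i}(x_{S_i})}{N^P_{\pi_i}(x_{\pi_i})},
\]
with $0/0=0$. Define $Q^\pm$ in the same way from the second DAG of a candidate pair. The testers examine all candidate pairs. When we bound the probability of rejection from below, we use only the true pair $(G,H)$.

\begin{proof}[Proof of Lemma \ref{lem:linear} (Linear tester)]
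After the first batch, the tester takes three more independent batches of labelled draws, of sizes $m$, $m$ and $\Lambda^3m$. Put
\[
B=K^{3/4},\qquad \beta=nB/m,\qquad r=\lceil n/\sqrt K\rceil .
\]
The hypothesis reads $\|g\|^2\ge\Lambda^5\beta$.

\emph{Step 1: witnesses.} From the first three batches the tester builds a list of functions $\varphi$, with costs $c(\varphi)\ge1$ such that $\sum_\varphi e^{-c(\varphi)}\le0.01$. It rejects if some $\varphi$ satisfies
\[
\sum_t y_t\varphi(x_t)>\Big(2c(\varphi)\sum_t\varphi(x_t)^2\Big)^{1/2}
\]
on the fourth batch. If $P=Q$, the labels are uniform and independent of the points, so the tester is valid by Hoeffding's inequality. Call $\varphi$ a \emph{witness} if $\ip g\varphi>0$ and
\[
\Lambda^3m\ip g\varphi^2\ge 10^3\,c(\varphi)\|\varphi\|^2 .
\]
By the inequalities of Chebyshev and Markov, a witness causes rejection with probability at least $0.98$. The list consists of four types of functions, each contributing at most $2e^{-\Lambda}$ to $\sum_\varphi e^{-c(\varphi)}$. We show that it contains a witness with probability at least $0.95$.

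\emph{Step 2: local errors.} Let $S_1,\dots,S_{2n}$ be the families of $G$ and $H$. Then
\[
\hat f:=\log P^+-\log Q^+=f+\sum_{i=1}^{2n}h_i ,
\]
where $h_i$ is, up to sign, the logarithm of the ratio between an estimated and a true conditional probability. It depends only on $x_{S_i}$. Assumption \ref{ass:reg} gives $|h_i|\le\Lambda$ and $|f|\le n\Lambda$. For $|S|\le d+1$, let
\[
\rho_S(z)=\big(\Lambda+\min\{N_S^P(z),N_S^Q(z)\}\big)/m .
\]
By Bernstein's inequality, with probability at least $0.99$ every count $N$ of a family or parent set of $G$ or $H$ satisfies $|N-\E N|\lesssim\sqrt{\Lambda\E N}+\Lambda$. Fix such a first batch. For $S=S_i$, the quantity $m\rho_S$ is then within a constant factor of $\Lambda+m\min\{P_S,Q_S\}$. Moreover,
\begin{equation}
h_i^2\lesssim\Lambda^3/(m\rho_{S_i}). \label{eq:local}
\end{equation}
To see this for a family of $G$, note that $h_i^2\lesssim\Lambda/(mP_{S_i})$ on cells where $mP_{S_i}$ exceeds a large multiple of $\Lambda$, and use $|h_i|\le\Lambda$ on the other cells. The families of $H$ are treated in the same way.

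The functions of \emph{type 0} are all functions of some $x_S$, $|S|\le d+1$, with values in $\{0,\pm1\}$. Their cost is $2K+2\Lambda^2$. Let $E$ be the set of cells on which $P_S$ and $Q_S$ differ by a factor of at least $2$. The function $\varphi=\mathrm{sign}(P_S-Q_S)\mathbf 1_E$ has $\ip g\varphi\ge R(E)/3$ and $\|\varphi\|^2=R(E)$. Either it is a witness, or $R(E)\lesssim K/m$, and we may assume the latter for every $S$. Each cell of $S_i$ outside $E$ has $R_{S_i}\lesssim\rho_{S_i}$, and $1/\rho_{S_i}\le m$ everywhere. Therefore $\E_R[1/\rho_{S_i}]\lesssim K$.

Let $\psi_S(x)$ be the indicator vector of the cell $x_S$, divided by $\sqrt{\rho_S(x_S)}$. Let $\zeta_S=\Lambda|\psi_S|^2/m$, which lies in $[0,1]$. Write $h_i=v_i^\top\psi_{S_i}$. From \eqref{eq:local} and the last paragraph,
\begin{equation}
|v_i|^2\lesssim\Lambda^3K/m,\qquad\|h_i\|^2\lesssim\Lambda^3K/m,\qquad\E_R\zeta_{S_i}\lesssim\Lambda K/m . \label{eq:norms}
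\end{equation}

\emph{Step 3: weighted local tests.} Let $I$ and $J$ be lists of at most $r$ sets, each of size at most $d+1$. Define
\[
\omega_I=\Ind{\textstyle\sum_{S\in I}\zeta_S\le1},\qquad
\omega=\omega_I\,\Ind{\textstyle\sum_{S\in J}\zeta_S\le3\Lambda},\qquad
\xi=\omega\cdot(\psi_S)_{S\in J}.
\]
The vector $\xi$ has dimension at most $rK$, and $|\xi|^2\le3m$. Put
\[
\Gamma=\E_R[\xi\xi^\top]+\Lambda^2\,\mathrm{Id},\qquad \mu=\E_R[g\xi],\qquad q=\mu^\top\Gamma^{-1}\mu .
\]
Let $\hat\Gamma$ be the empirical version of $\Gamma$ on the second batch, and let $\hat\mu$ be the average of $y\xi(x)$ on the third. After conjugation by $\Gamma^{-1/2}$, each summand $(\xi\xi^\top+\Lambda^2\mathrm{Id})/m$ of $\hat\Gamma$ has norm at most $4/\Lambda^2$. By Fact \ref{fact:chernoff}, for any fixed $I$ and $J$,
\begin{equation}
\Gamma/2\preceq\hat\Gamma\preceq2\Gamma\quad\text{with probability at least }0.99. \label{eq:spectral}
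\end{equation}

The functions of \emph{type 1} are $\varphi=\xi^\top\hat\Gamma^{-1}\hat\mu$, one for each $(I,J)$, with cost $5r\Lambda^2$. Given \eqref{eq:spectral}, the variable $\ip g\varphi=\mu^\top\hat\Gamma^{-1}\hat\mu$ has mean at least $q/2$ and variance at most $4q/m$. Also $\|\varphi\|^2\le4\hat\mu^\top\Gamma^{-1}\hat\mu$, which has mean at most $4(q+rK/m)$. Suppose that $q\ge q_0:=\Lambda r\sqrt K/m$. Then, with overall probability at least $0.97$, we have $\ip g\varphi\ge q/4$ and $c(\varphi)\|\varphi\|^2\lesssim\Lambda mq^2$, so $\varphi$ is a witness. Since $q$ is determined by the first batch, we may assume from now on that $q\le q_0$ for all $I$ and $J$. By Cauchy--Schwarz,
\begin{equation}
\ip g{\xi^\top v}^2\le q_0\,v^\top\Gamma v\qquad\text{for all } v. \label{eq:cs}
\end{equation}
For $J=(S_i)$ we have $\omega=\omega_I$. So \eqref{eq:norms} and \eqref{eq:cs} give
\begin{equation}
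\ip{\omega_Ig}{h_i}^2\lesssim\Lambda^6rK^{3/2}/m^2\qquad\text{for all }I\text{ and }i. \label{eq:bias}
\end{equation}

\emph{Step 4: the case $n\le\sqrt K$.} The functions of \emph{type 2} are $\hat f$, one for each pair of DAGs, with cost $3n\Lambda^2$. Let $\delta=\ip gf\ge\|g\|^2\ge\Lambda^5\beta$. Here $r=1$, so \eqref{eq:bias} with empty $I$ gives $\ip g{\hat f}\ge\delta-O(\Lambda^3\beta)\ge\delta/2$. By \eqref{eq:tanh} and \eqref{eq:norms},
\[
\|\hat f\|^2\lesssim n\Lambda\delta+n^2\Lambda^3K/m .
\]
Since $n\le\sqrt K$, we have $n^2\le m\delta/\Lambda^5$ and $n^3K\le(m\delta)^2/\Lambda^{10}$. Hence $c(\hat f)\|\hat f\|^2\lesssim m\delta^2$, and $\hat f$ is a witness.

\emph{Step 5: subsampling, for $n>\sqrt K$.} Now $r\le2n/\sqrt K$. The error $\sum_ih_i$ may be too large, so we remove most of it by regression on $r$ families. For the analysis, draw $I$ and $J$ as independent lists of $r$ i.i.d.\ uniform indices in $[2n]$, identifying $i$ with $S_i$. Put
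\[
v=\frac{2n}{r}(v_j)_{j\in J},\qquad h^\circ=\sum_{i=1}^{2n}h_i-\frac{2n}{r}\sum_{j\in J}h_j ,
\]
so that $\omega\hat f=\omega f+\omega h^\circ+\xi^\top v$. By \eqref{eq:norms}, $|v|^2\lesssim\Lambda^3B\beta$. The function $h^\circ$ has mean zero over $J$, and $\omega_I$ does not depend on $J$. Thus \eqref{eq:norms} and \eqref{eq:bias} give
\[
\E\|h^\circ\|^2\lesssim\Lambda^3B\beta,\qquad\E\ip{\omega_Ig}{h^\circ}^2\lesssim\Lambda^6\beta^2,\qquad \E R(\omega_I=0)\lesssim r\Lambda K/m\lesssim\Lambda\beta .
\]
For fixed $x$, let $Z_I$ and $Z_J$ be the two sums in the definition of $\omega$. A variable $\zeta\in[0,1]$ with mean $p$ has $\E2^{-\zeta}\le1-p/2$ and $\E(3/2)^\zeta\le1+p/2$. Hence $\E[2^{-Z_I}(3/2)^{Z_J}]\le1$, and so $\E R(\omega\ne\omega_I)\le2(2/3)^{3\Lambda}\le2e^{-\Lambda}$. Since $|h^\circ|\le4n\Lambda$ and $n\Lambda e^{-\Lambda}\le\beta$, Markov's inequality yields a fixed choice of $I$ and $J$ with
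\begin{equation}
\|h^\circ\|^2\lesssim\Lambda^3B\beta,\qquad|\ip{\omega g}{h^\circ}|\lesssim\Lambda^3\beta,\qquad R(\omega=0)\lesssim\Lambda\beta . \label{eq:maurey}
\end{equation}
This choice depends only on the first batch. Let
\[
f_0=\min\{|f|,\Lambda B\},\qquad\delta=\E_R[\omega|g|f_0]\ge\E_R[\omega g^2]\ge\Lambda^5\beta/2 .
\]

\emph{Step 6: regression.} Large values of $f$ would disturb the regression, so the tester guesses them. For a pair of DAGs, lists $I$ and $J$, and an integer vector $a\in[-n\Lambda,n\Lambda]^m$, let $\hat v$ minimize
\[
\Phi(v')=\frac1m\sum_t\big(\omega\hat f(x_t)-a_t-\xi(x_t)^\top v'\big)^2+\Lambda^2|v'|^2
\]
on the second batch. The functions of \emph{type 3} are $\varphi=\clip(\omega\hat f-\xi^\top\hat v)$, where $\clip$ projects onto $[-2\Lambda B,2\Lambda B]$. The cost is $7n\Lambda^2+2\Lambda|a|_0$, where $|a|_0$ is the number of nonzero entries of $a$. These costs are admissible because at most $e^{j\Lambda}$ vectors $a$ have $|a|_0=j$.

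Take the true DAGs and the lists in \eqref{eq:maurey}. Let $a_t$ be $\omega f(x_t)$ rounded towards zero if $|\omega f(x_t)|>B$, and let $a_t=0$ otherwise. Then $|\omega f(x_t)-a_t|\le\omega\min\{|f|,B\}(x_t)$. By \eqref{eq:tanh}, the last function has squared norm at most $3B\delta$. Also $R(|\omega f|>B)\lesssim\delta/B$. With probability at least $0.97$, therefore, \eqref{eq:spectral} holds together with
\[
\Phi(v)\lesssim B\delta+\Lambda^5B\beta\lesssim B\delta,\qquad|a|_0\lesssim m\delta/B .
\]
We have $(v-\hat v)^\top\hat\Gamma(v-\hat v)=\Phi(v)-\Phi(\hat v)\le\Phi(v)$. Put $u=\omega h^\circ+\xi^\top(v-\hat v)$, so that $\varphi=\clip(\omega f+u)$. Since $q_0B\lesssim\Lambda\beta$, the bounds \eqref{eq:spectral}, \eqref{eq:cs} and \eqref{eq:maurey} give
\[
\|u\|^2\lesssim B\delta,\qquad|\ip gu|\lesssim\Lambda^3\beta+\sqrt{q_0B\delta}\lesssim\delta/\Lambda^2 .
\]
At a point with $\omega=1$ and $f\ge0$,
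\[
\clip(f+u)\ge\clip(f_0+u)\ge f_0+u-(u-\Lambda B)_+\ge f_0+u-\frac{u^2}{4\Lambda B}.
\]
The case $f<0$ is symmetric, and $\varphi=u=0$ where $\omega=0$. Multiplying by $g$ and averaging, we obtain
\[
\ip g\varphi\ge\delta+\ip gu-\frac{\|u\|^2}{4\Lambda B}\ge\frac\delta2 .
\]
Finally, $|\varphi|\le2\omega f_0+|u|$ and \eqref{eq:tanh} give $\|\varphi\|^2\lesssim\Lambda B\delta$. Since $m\delta/B\ge\Lambda^5n/2$, we also have $c(\varphi)\lesssim\Lambda m\delta/B$. Hence $c(\varphi)\|\varphi\|^2\lesssim\Lambda^2m\delta^2$, and $\varphi$ is a witness.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quad} (Quadratic tester)]
After the first batch, take $m$ fresh labelled draws $(x_t,y_t)$. For each pair of DAGs, let
\[
\omega=\Ind{P^+\le100\,Q^-\text{ and }Q^+\le100\,P^-}.
\]
Let $X$ be the matrix whose row $t$ lists the indicators of all cells of the $2n$ families at $x_t$. It has at most $2nK$ columns. Give weight $w_t=0$ to the rows with $\omega(x_t)=0$, and weight the other rows by Fact \ref{fact:lev} with $\alpha=1/(2\Lambda)$. Let $\Pi$ be the projection onto the column space of the weighted matrix. None of this depends on the labels. The tester rejects if, for some pair of DAGs,
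\[
Z=\sum_{s\ne t}w_sw_t\Pi_{st}\,y_sy_t>\Lambda^3n\sqrt K .
\]
The matrix of this form has squared Frobenius norm at most $2nK$ and operator norm at most $1$. Fact \ref{fact:hw} with $s=3n\Lambda^2$ and a union bound show that the tester is valid.

\emph{Step 1: $\omega$ removes the large values of $f$.} Fix $x$, and reveal the first batch from $P$ one variable at a time, in a topological order of $G$. Given the earlier variables, $N=N^P_{\pi_i}(x_{\pi_i})$ is fixed, and $N_1=N^P_{S_i}(x_{S_i})$ is binomial with parameters $N$ and $p=p_i(x_i\mid x_{\pi_i})$. Thus $\E[N_1/N]\le p$ and $\E[(N+1)/(N_1+1)]\le1/p$. It follows that
\[
U=P^-(x)/P(x)\qquad\text{and}\qquad U'=P(x)/P^+(x)
\]
both have mean at most $1$. The same holds, independently, for $Q$. Since $\omega\le100\,Q^-/P^+$ and $\omega\le100\,P^-/Q^+$, we get $\E\omega(x)\le100e^{-|f(x)|}$. With probability at least $0.99$, every $x_t$ with $\omega(x_t)=1$ therefore has $|f(x_t)|\le\Lambda$.

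\emph{Step 2: $\omega$ keeps most of the distance.} Let $\tau=\sum_{i=1}^n1/(N^P_{S_i}(x_{S_i})+1)$. Then $1-\tau\le UU'\le1$, so
\[
\E(\sqrt U-\sqrt{U'})^2\le2-2\E\sqrt{UU'}\le2\E\tau .
\]
If $\min\{U,U'\}<1/4$, then either $\tau>1/2$ or $(\sqrt U-\sqrt{U'})^2>0.8$. This event thus has probability at most $5\E\tau\le5\sum_i1/(mP_{S_i}(x_{S_i}))$. The average of this bound over $x\sim P$ is at most $5nK/m$, and the same holds for $Q$. If $|f(x)|\le1$ and all four ratios are at least $1/4$, then $\omega(x)=1$. Also $R\le2\min\{P,Q\}$ where $|f|\le1$. Hence
\[
\E R(\omega=0,\ |f|\le1)\le20nK/m .
\]
Where $|f|>1$ we have $|g|\le3g^2$. By Markov's inequality and Cauchy--Schwarz, with probability at least $0.99$,
\[
\E_R[(1-\omega)|g|]\lesssim\|g\|^2+\|g\|\sqrt{nK/m}\lesssim\Delta/\Lambda .
\]
On this event, with probability at least $0.98$ over the fresh points,
\[
\sum_t\omega(x_t)|g(x_t)|\ge m\Delta/2,\qquad\sum_tg(x_t)^2\le100m\|g\|^2 .
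\]
At most $4nK\Lambda$ of the rows with $\omega=1$ have $w_t\ne1$. They contribute at most $20\sqrt{nK\Lambda m}\,\|g\|\le m\Delta/4$ to the first sum. So the vector $a=(w_tg(x_t))_t$ has $\sum_t|a_t|\ge m\Delta/4$, which gives $|a|^2\ge m\Delta^2/16$.

\emph{Step 3: the statistic is large.} Condition on the first batch and on the points. Since $f$ is a sum of functions of the $2n$ families, the vector $b=(w_tf(x_t))_t$ lies in the range of $\Pi$. By \eqref{eq:tanh} and Step 1, $a^\top b\ge2|a|^2$ and $a^\top b\ge|b|^2/(\Lambda+2)$. Hence $|\Pi a|^2\ge(a^\top b)^2/|b|^2\ge|a|^2/\Lambda$, and
\[
\E Z=|\Pi a|^2-\sum_t\Pi_{tt}a_t^2\ge\frac{|a|^2}{2\Lambda}\ge\frac{\Lambda^4n\sqrt K}{32}.
\]
Expanding $Z$ around the means of the independent labels gives $\mathrm{Var}\,Z\le4|a|^2+4nK$. By Chebyshev's inequality, $Z$ exceeds the threshold with probability at least $0.99$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sign} (Hidden sign)]
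Let $p$ be the distribution on the integers with $p(x)\propto(M-|x|)_+^2$. For $j\in[L]$, create a root node $(b_j,s_{j,1},\dots,s_{j,\ell})$. Here $b_j$ is a uniform sign, $s_{j,a}\sim p$, and all these variables are independent. Put $s_{j,0}=b_j-\sum_{a\ge1}s_{j,a}$, and make each of the $\ell+1$ \emph{shares} $s_{j,a}$ a child of this root. Define
\[
\sigma=\prod_{j=1}^Lb_j=\sum_{\kappa\in\{0,\dots,\ell\}^L}\ \prod_{j=1}^Ls_{j,\kappa_j}.
\]
This gives (a). For each $\kappa$ we compute the corresponding product in base $M$. Let $D_{0,0}=1$, let $D_{j,i}=0$ for $i<0$ and for $i>j$, and for $1\le j\le L$ and $0\le i\le j$ create the node
\[
D_{j,i}=(s_{j,\kappa_j}D_{j-1,i}\bmod M)+\lfloor s_{j,\kappa_j}D_{j-1,i-1}/M\rfloor .
\]
It has at most three parents. By induction on $j$, we have $\sum_iD_{j,i}M^i=\prod_{j'\le j}s_{j',\kappa_{j'}}$ and $|D_{j,i}|=O(M)$, with a constant that depends on $\ell$ and $L$. Taking $\phi_v=D_{L,i}M^i$ on the nodes $D_{L,i}$, and $\phi_v=0$ elsewhere, gives (b).

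Every node that is not a root is a function of at most one share of each $b_j$. Let $|S|\le\ell$. Then $u_S$ is determined by at most $\ell$ of the roots, together with all but one of the shares of each remaining $b_j$. Given this information, the $b_j$ are still independent. If the missing share of $b_j$ is $s_{j,0}$, its conditional mean is zero. If the missing share is $s_{j,a}$ with $a\ge1$, its conditional mean is $\E[b_j\mid b_j-s_{j,a}]$, whose second moment is
\[
\frac12\sum_x\frac{(p(x+1)-p(x-1))^2}{p(x+1)+p(x-1)}\le\sum_x\Big(\sqrt{p(x+1)}-\sqrt{p(x-1)}\Big)^2\le\frac{36}{M^2}.
\]
Multiplying over at least $L-\ell$ indices $j$ and applying Jensen's inequality gives (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mask} (Masking)]
Constants in this proof depend only on $\theta$ and $t$. Set $\ell=\lceil16/\theta\rceil$, $L=\lceil2\ell^2/\theta\rceil$ and $T=\lceil\gamma^{-\theta/2}\rceil$. Apply Lemma \ref{lem:sign} with the largest $M$ such that $C_1\gamma M^{L+1}\le1$. For small $\gamma$ we have $M\ge2$ and $T>t^2$. Moreover $\gamma|\phi_v|\le1$ and $M^{\ell^2}\le\gamma^{-\theta/2}$, and for $|S|\le\ell$,
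\begin{equation}
\gamma\,(\E\sigma_S^2)^{1/2}\lesssim\gamma^{2-(\ell+1)/(L+1)}\le\gamma^{2-\theta/4}=:\delta . \label{eq:delta}
\end{equation}
We define a main model and mask its data nodes, so that the samples are very unlikely to reveal anything about more than $\ell$ of them. This leaves a signal of order $\delta$. We then cancel that signal with auxiliary models, which leaves a signal of order $\delta^2$.

\emph{Step 1: unmasked models.} The set $\Dc$ of data nodes consists of $u_1,\dots,u_k$ and $\ell+1$ \emph{spare chains} $c_{a,1},\dots,c_{a,k}$, for $0\le a\le\ell$. The parents of $c_{a,v}$ are $u_v$ and, if $v>1$, $c_{a,v-1}$. There are $k+\ell+1$ bits $A_j$. The data parent of $A_v$ is $u_v$ for $v\le k$, and the data parent of $A_{k+1+a}$ is $c_{a,k}$. Let $p_j$ be the probability that $A_j=1$, given $A_{j-1}=1$ and the other parents.

In the \emph{main model} $\nu$, all spare chains are constant, and
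\[
p_v=\exp(-2+\gamma w\phi_v(u_v))\quad(v\le k),\qquad p_j=e^{-2}\quad(j>k).
\]
Given $u$ and $w$, a sample survives with probability $p_*e^{\gamma w\sigma}=p_*(\cosh\gamma+w\sigma\sinh\gamma)$, where $p_*=e^{-2(k+\ell+1)}$. So the main model is informative.

Now let $S\subseteq\Dc$ with $|S|\le\ell$, and let $\alpha=O(1)$ be real. We write $u_S$ for the nodes $u_v$ that belong to $S$. Fix a chain $a=a(S)$ that is disjoint from $S$. The \emph{auxiliary model} $\nu_{S,\alpha}$ differs from $\nu$ in two ways. First, chain $a$ records $u_S$ and multiplies the signs in Lemma \ref{lem:sign}(a), so that $c_{a,k}$ determines $\sigma$ and $\sigma_S$. This needs $O(M^{\ell^2})$ values per node. Second,
\[
p_{k+1+a}=e^{-2-\gamma w\sigma}(\cosh\gamma+\alpha w\sigma_S\sinh\gamma).
\]
The survival probability becomes $p_*(\cosh\gamma+\alpha w\sigma_S\sinh\gamma)$.

The \emph{flat version} of a model has the same data nodes and $p_j=e^{-2}$ for all $j$. The bar operation leaves it unchanged. For small $\gamma$, all $p_j$ lie in $[e^{-3},e^{-1}]$, so every model is pointwise within a constant factor of its flat version. In this step all norms are taken relative to the flat version or its tensor powers. The \emph{$S$-marginal} of a measure is its marginal on the nodes in $S$, the sign $w$ and all bits $A_j$.

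Under $\nu_{S,\alpha}$ and given $(u,w)$, each value of the vector $(A_j)_j$ has probability
\[
b(u,w)+b'\,\alpha\sigma_S\,w\sinh\gamma .
\]
Here $b$ does not depend on $\alpha$, and $b'\in[-1,1]$ does not depend on $u$, $w$ or $\alpha$. Replacing $\alpha\sigma_S$ by $\sigma$ gives the same probability under $\nu$. Since $\sigma_S=\E[\sigma\mid u_S]$ and chain $a$ avoids $S$,
\begin{equation}
\nu\text{ and }\nu_{S,1}\text{ have the same $S$-marginal.} \label{eq:same}
\end{equation}
Furthermore, $\nu_{S,\alpha}$ and $\overline\nu_{S,\alpha}$ are affine in $\alpha$, with slopes of norm $O(\delta)$ by \eqref{eq:delta}, and they agree at $\alpha=0$. Expanding the tensor powers, we obtain for $N\le t$ that
\begin{equation}
\nu_{S,\alpha}^{\otimes N}-\overline\nu_{S,\alpha}^{\otimes N}=\alpha D_{S,N}+(\text{a signed measure of norm }O(\delta^2)), \label{eq:linear}
\end{equation}
where $D_{S,N}$ does not depend on $\alpha$.

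\emph{Step 2: masks.} Let $\Tb=(T_v)_{v\in\Dc}$ have entries in $\{1,\dots,t,T\}$. To mask a model with $\Tb$, choose for each data node $v$ an independent uniform permutation of (values of $v$)\,$\times[T]$. The permutations are part of the model. In each sample, pair the value of $v$ with a fresh uniform \emph{tag} in $[T_v]$, and report only the image of this pair under the permutation. The image determines the value. So the result is a survival model on the same DAG, with $O(\gamma^{-\theta})$ values per node, and the masked main model is still informative.

Let $\Mc^{\Tb}$ be the kernel that masks $N$ samples, averaged over the permutations. At a node $v$, the $N$ reported images are uniform given their pattern of equalities. Two images are equal exactly when both the values and the tags are equal. In particular, if the $N$ tags at $v$ are distinct, the output does not depend on the values at $v$.

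Let $\varrho_j$ be the law of the partition of $[N]$ induced by $N$ uniform tags in $[j]$. Let $\varrho_\infty$ be the point mass on the partition into singletons. Under $\varrho_j$, a partition with $i$ parts has probability $j(j-1)\cdots(j-i+1)/j^N$. This is a polynomial in $1/j$ of degree less than $N$, and its value at $1/j=0$ is the probability under $\varrho_\infty$. By Lagrange interpolation, there are constants $\lambda_1,\dots,\lambda_t$ such that
\begin{equation}
\varrho_\infty=\sum_{j=1}^t\lambda_j\varrho_j\qquad\text{simultaneously for all }N\le t. \label{eq:extrap}
\end{equation}

The kernel $\Mc^\Tb$ depends linearly on the joint law $\bigotimes_v\varrho_{T_v}$ of the tag partitions. For $S\subseteq\Dc$, let $\Mc_S$ be the signed kernel obtained by using
\[
\bigotimes_{v\in S}(\varrho_T-\varrho_\infty)\otimes\bigotimes_{v\notin S}\varrho_\infty
\]
in place of this law. For $N\le t$, these kernels have three properties.
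\begin{enumerate}
\item[(i)] $\Mc^{(T,\dots,T)}=\sum_{S\subseteq\Dc}\Mc_S$.
\item[(ii)] By \eqref{eq:extrap}, $\Mc_S=\sum_\Tb\beta_{S,\Tb}\Mc^\Tb$, where the coefficients are $O(1)$ and do not depend on $N$.
\item[(iii)] $\Mc_SD$ depends only on the $S$-marginal of $D$. If that marginal has norm $\xi$ relative to the $S$-marginal of $N$ flat main samples, then $\Mc_SD$ has norm $O(T^{-|S|/2}\xi)$ relative to the law of $N$ flat main samples masked with $(T,\dots,T)$.
\end{enumerate}
The first claim in (iii) holds because the tags outside $S$ are distinct. For the second, extend the $S$-marginal of $D$ by the flat conditional law of the other nodes, which preserves its norm. Then apply multiplicativity and contraction of the norm, using $\|\varrho_T-\varrho_\infty\|^2_{\varrho_T}\lesssim1/T$ and $\|\varrho_\infty\|^2_{\varrho_T}\le2$.

\emph{Step 3: cancellation.} Let $\Ic$ be the set of pairs $(S,\Tb)$ with $|S|\le\ell$. Its size is a constant. With probability $1/2$, the signal model is $\nu$ masked with $(T,\dots,T)$. Otherwise we draw $(S,\Tb)$ uniformly from $\Ic$, and the signal model is $\nu_{S,\alpha}$ masked with $\Tb$, where $\alpha=-|\Ic|\beta_{S,\Tb}$. The flat model is drawn in the same way, with each unmasked model replaced by its flat version.

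Part (a) follows from Step 1. The first two claims of (b) follow from the properties of flat versions. For $N=1$, the reported images are independent of $w$ and the bits $A_j$. Since $\E\sigma=\E\sigma_S=0$, the sign of a survivor is then uniform, and so $\overline O_1=O_1$.

For (c), note that $F_N$ is at least a constant times each of its $|\Ic|+1$ components. So a norm bound relative to any one component also holds, up to a constant, relative to $F_N$. We bound the contribution of the main model using (i) and (iii). Each term with $|S|>\ell$ has norm $O(T^{-(\ell+1)/2})=O(\gamma^4)$. For $|S|\le\ell$ we use \eqref{eq:same} and \eqref{eq:linear}, noting that the flat versions of $\nu$ and $\nu_{S,1}$ also have the same $S$-marginal. This gives
\[
\Mc^{(T,\dots,T)}\big(\nu^{\otimes N}-\overline\nu^{\otimes N}\big)=\sum_{|S|\le\ell}\Mc_SD_{S,N}+O(\delta^2),
\]
where the error is measured in $\|\cdot\|_{F_N}$. By \eqref{eq:linear} and (ii), the average contribution of the auxiliary models is
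\[
-\sum_{(S,\Tb)\in\Ic}\beta_{S,\Tb}\,\Mc^\Tb D_{S,N}+O(\delta^2)=-\sum_{|S|\le\ell}\Mc_SD_{S,N}+O(\delta^2).
\]
The bar operation commutes with masking, so $O_N-\overline O_N$ is the average of the last two displays. Its squared norm is therefore $O(\delta^4)=O(\gamma^{8-\theta})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:parents} (Hidden parents)]
There are at least $2^{r^2}/4$ ordered bases. By symmetry, their sums are equally distributed over the nonzero vectors. Hence $|\Vc|\ge2^{r^2-r-2}/r!\ge2^{r^2/4}$ for $r\ge8$.

For (a), draw $x_V$ uniformly and run the survival model with $w=\chi_V(x)$. If the sample survives, draw the other pool bits uniformly. Otherwise, extend $x_V$ linearly. A linear pool has $\chi_V(x)=(-1)^{x_{a_0}}$, so this procedure produces the encoded law.

For (b), the encoding of a sample that does not survive involves no basis. Under $\overline O$, the pools of the survivors are uniform and independent of everything else. So the encoding of $\overline O$ does not depend on the bases.

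Write $\mathcal L(o,\mathbf w)$ for the likelihood ratio of $O$ to $\overline O$, where $\mathbf w$ lists the signs of the survivors and $o$ is the rest of the data. For each $o$, its average over $\mathbf w$ is $1$. Given $V$, the likelihood ratio of the encoded data is $\mathcal L_V=\mathcal L(o,\mathbf w_V)$, where $\mathbf w_V$ is obtained by applying $\chi_V$ or $\chi_{V'}$ to the pool of each survivor. If $V_1\ne V_2$, then also $V_1'\ne V_2'$. Distinct nontrivial characters of a uniform pool are independent, so $\mathbf w_{V_1}$ and $\mathbf w_{V_2}$ are independent and uniform given $o$. The variables $\mathcal L_V$ are therefore uncorrelated, with mean $1$ and variance $\chi^2(O\,\|\,\overline O)$. Averaging over $V$ divides the variance by $|\Vc|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (upper bound)]
If the first term of $\Psi$ is the smallest, then $n/\varepsilon^2\le K^{1/4}$. In that case $n^2/\varepsilon^4\le\Psi$, and \eqref{eq:prior} applies. Otherwise, let $\Lambda=\lceil C_0\log(nK/\varepsilon)\rceil$ for a large absolute constant $C_0$, and let $m=\lceil\Lambda^7\Psi\rceil$. Run the testers of Lemmas \ref{lem:linear} and \ref{lem:quad}, and reject if either one rejects. This uses $O(\Lambda^{10}\Psi)$ samples. If $P=Q$, it rejects with probability at most $0.02$.

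Suppose that $\TV(P,Q)\ge\varepsilon$. For the analysis, replace each conditional probability $p$ by $(1-2e^{-\Lambda})p+e^{-\Lambda}$. This moves each distribution by at most $ne^{-\Lambda}$ in total variation, so it changes the probability of rejection by at most $0.01$. We may thus assume that Assumption \ref{ass:reg} holds and that $\Delta=\TV(P,Q)\ge\varepsilon/2$.

If $\|g\|^2\ge\Lambda^5nK^{3/4}/m$, then Lemma \ref{lem:linear} applies. Since $\|g\|\ge\Delta$, this is always the case when $\Psi=nK^{3/4}/\varepsilon^2$. In the remaining case $\Psi=nK^{7/8}/\varepsilon+n\sqrt K/\varepsilon^2$, and
\[
\Lambda\|g\|^2\le\frac{\Lambda^6nK^{3/4}}{m}\le\Delta,\qquad
\Lambda\|g\|\sqrt{\frac{nK}{m}}\le\frac{\Lambda^{4}nK^{7/8}}{m}\le\Delta,\qquad
m\Delta^2\ge\Lambda^5n\sqrt K .
\]
So Lemma \ref{lem:quad} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (lower bound)]
We may assume that $\eta\le1$. Put $\theta=\eta/4$ and $t=\lceil1/\theta\rceil$. Constants may depend on $\eta$ unless they are called absolute. For a large constant $C_2$, let
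\[
r=\Big\lceil2\sqrt{\log_2(10^4n)}\Big\rceil,\qquad K_0=2^{\lfloor(1-\theta)d\rfloor-r-C_2},\qquad n_1=\Big\lfloor\frac{n}{C_2d+2^r}\Big\rfloor .
\]
Then $r\ge8$, $|\Vc|\ge10^4n$ and $2^r\lesssim n^\theta$. If $K_0$ is below any fixed constant, then $K\lesssim n^{2\theta}$. In that case $\Psi\lesssim n^{1+2\theta}/\varepsilon^2$, and Fact \ref{fact:tree} proves the claim. So we may assume that $K_0$ is large. Since $d\le\sqrt n$, it follows that $n$ is large too, and
\begin{equation}
K_0\gtrsim K(nK)^{-\theta},\qquad n_1\gtrsim n(nK)^{-\theta},\qquad n_1\gtrsim\sqrt n . \label{eq:sizes}
\end{equation}

\emph{Step 1: blocks.} We use two ensembles of the same form. The variables are split into $n_1$ independent blocks, and any variables left over are constant. Independently for each block, we draw the law of an unencoded sample and a uniform $V\in\Vc$. The distribution $P$ encodes this law with $V$. The distribution $Q$ encodes it with $V$ in the \emph{null} ensemble, so that $P=Q$, and with $V^+$ in the \emph{alternative} ensemble.

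Suppose that the unencoded data of one block, averaged over the random law, satisfy $\chi^2(O\,\|\,\overline O)\le1$. By Lemma \ref{lem:parents}(b) and independence of the blocks, the null and alternative data both have $\chi^2$ divergence at most $(1+1/|\Vc|)^n-1\le2\cdot10^{-4}$ from a common law. They are then within $0.02$ of each other in total variation.

To bound $\TV(P,Q)$ in the alternative, we will exhibit a statistic $Z_i\in\{0,\pm1\}$ of each block $i$ with two properties. It is nonzero with the same probability under $P$ and $Q$. Given that it is nonzero, it has mean $\gamma'$ under $P$ and $-\gamma'$ under $Q$, where $\gamma'\ge\gamma/2$ is the same for all blocks. Let $Y$ be the number of nonzero $Z_i$. Given which ones are nonzero, the distance between the laws of $(Z_i)_i$ is $\Omega(\min\{1,\gamma\sqrt Y\})$, by the standard bound for $Y$ biased coins. The Paley--Zygmund inequality gives $\Pr[Y>\E Y/2]\ge\min\{1,\E Y\}/8$. Hence, for an absolute constant $c_0>0$,
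\begin{equation}
\E Y\ge\upsilon\quad\Longrightarrow\quad\TV(P,Q)\ge c_0\min\{1,\gamma\upsilon,\gamma\sqrt\upsilon\}. \label{eq:far}
\end{equation}
We take $\varepsilon_0\le c_0$, small enough for Fact \ref{fact:tree}, and write $\varepsilon'=\varepsilon/c_0\le1$.

\emph{Step 2: the term $n\sqrt K/\varepsilon^2$.} Let $\gamma=\varepsilon'\sqrt{2/n_1}$. For each block, draw uniform signs $\sigma_1,\dots,\sigma_{K_0}$. An unencoded sample consists of a uniform \emph{address} $z\in[K_0]$ and a sign $w$ with mean $\gamma\sigma_z$, and it always survives. The encoded block is a BN with at most $d$ parents per node. Indeed, all its bits are uniform roots except for one bit of $x_V$, whose parents are the address bits and the rest of $x_V$.

For $2m$ samples, and an independent copy $\sigma'$ of the signs,
\[
1+\chi^2(O\,\|\,\overline O)=\E\Big(1+\frac{\gamma^2}{K_0}\sum_z\sigma_z\sigma'_z\Big)^{2m}\le\exp\big(2m^2\gamma^4/K_0\big).
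\]
This is at most $2$ if $m\le\sqrt{K_0}/(2\gamma^2)$. The statistic $Z_i=\sigma_z(\chi_V-\chi_{V^+})/2$ is nonzero with probability $1/2$ and has conditional mean $\pm\gamma$. So \eqref{eq:far} gives $\TV(P,Q)\ge\varepsilon$. No tester with $m$ samples can then succeed, which shows that
\begin{equation}
m^*\gtrsim n_1\sqrt{K_0}/\varepsilon^2 . \label{eq:lb1}
\end{equation}

\emph{Step 3: the main ensemble.} Let $n_2=c_2n_1$ for a small constant $c_2$. Since $n$ is large, so is $n_2$. Define
\[
\gamma=\max\Big\{K_0^{-1/8},\frac{\varepsilon'}{\sqrt{n_2}}\Big\},\quad
\lambda=\frac{K_0^{-\theta}}{(K_0\gamma^8)^{1/3}},\quad
\upsilon=\max\Big\{\frac{\varepsilon'}{\gamma},\frac{\varepsilon'^2}{\gamma^2}\Big\},\quad
m_0=\frac{n_2\lambda K_0}{\upsilon}.
\]
Then $\gamma$ is small enough for Lemma \ref{lem:mask}, and $\lambda\le K_0^{-\theta}\le1/2$. Also $\upsilon\le n_2$, so $m_0\ge\lambda K_0$. Substituting each of the two possible values of $\gamma$, we find
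\begin{equation}
m_0\ge K_0^{-\theta}\min\left\{\frac{n_2^{4/3}K_0^{2/3}}{\varepsilon'^{\,8/3}},\ \frac{n_2K_0^{3/4}}{\varepsilon'^{\,2}},\ \frac{n_2K_0^{7/8}}{\varepsilon'}\right\}\ge n_2 . \label{eq:m0}
\end{equation}

In each block, every address $z\in[K_0]$ is independently \emph{heavy} with probability $\lambda$, and \emph{light} otherwise. A heavy address receives weight $1$ and an independent flat model from Lemma \ref{lem:mask}. A light address receives weight $\lambda$ and an independent signal model. One further \emph{idle} address has weight $m_0$ and a fixed model in which no sample survives. Let $W$ be the total weight. An unencoded sample consists of an address, drawn in proportion to the weights, and a sample from the model of that address.

We write the address with $\log_2K_0+1$ bits, generate them along a complete DAG, and make them parents of all other nodes in the block. Since $\gamma\ge K^{-1/8}$, each data node can be written with $\theta d/8+O(1)$ bits, which we generate one at a time. By Lemma \ref{lem:parents}(a), every bit of the encoded block has at most
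\[
\log_2K_0+\theta d/2+r+O(1)\le d
\]
parents, and the block has at most $C_2d+2^r$ bits. Thus $P,Q\in\Bn$.

\emph{Step 4: the two distributions are far.} Call a block \emph{good} if $W\le2001m_0$ and at least $K_0/8$ of its addresses are light and informative. We have $\E W\le m_0+2\lambda K_0$ and $W\ge m_0$. By the inequalities of Markov and Chebyshev, a block is good with probability at least $0.998$. So at least half of the blocks are good with probability at least $0.99$.

Let $Z_i=\sigma(\chi_V-\chi_{V^+})/2$ if the address in block $i$ is light and informative and the sample survives, where $\sigma$ is the sign from Lemma \ref{lem:mask}(a). Let $Z_i=0$ otherwise. For a survivor under $P$, we have $\chi_V=w$, and $\chi_{V^+}$ is an independent uniform sign. Under $Q$ the two roles are exchanged. So $Z_i$ has the properties required in Step 1, with $\gamma'=\tanh\gamma$. In a good block, $\Pr[Z_i\ne0]\gtrsim\lambda K_0/m_0$. If $c_2$ is small enough and half of the blocks are good, then $\E Y\ge n_2\lambda K_0/m_0=\upsilon$. By \eqref{eq:far}, $\TV(P,Q)\ge\varepsilon$ with probability at least $0.99$ in the alternative ensemble.

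\emph{Step 5: the two ensembles are indistinguishable.} Let $m\le m_0/4$. Independently in each block, draw a $\mathrm{Poisson}(W)$ number of unencoded samples. Encode the first $m$ of them as for $P$ and the others as for $Q$. Since $W\ge m_0\gtrsim\sqrt n$, all blocks contain at least $2m$ samples with probability at least $0.99$, whatever the parameters are. A tester that uses $m$ samples from each distribution can therefore be simulated from these data, with an additional error of at most $0.01$.

Within a block, the lists of samples at different addresses are independent, and the data are a uniformly random interleaving of these lists. Write $\mathrm{Poi}_\lambda(N)=e^{-\lambda}\lambda^N/N!$. On lists of length $N$, the law at an address $z\in[K_0]$ is
\[
\lambda\,\mathrm{Poi}_1(N)\,F_N+(1-\lambda)\,\mathrm{Poi}_\lambda(N)\,O_N .
\]
By Lemma \ref{lem:mask}(b) and (c), its $\chi^2$ divergence from its barred version is at most
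\[
\sum_{N\ge2}\frac{\mathrm{Poi}_\lambda(N)^2}{\lambda\,\mathrm{Poi}_1(N)}\,\|O_N-\overline O_N\|_{F_N}^2
\le\frac e\lambda\sum_{N\ge2}\frac{\lambda^{2N}}{N!}\,\|O_N-\overline O_N\|_{F_N}^2
\lesssim\lambda^3\gamma^{8-\theta}+\lambda^{2t+1}.
\]
Our parameters satisfy $K_0\lambda^3\gamma^{8-\theta}=K_0^{-3\theta}\gamma^{-\theta}\le K_0^{-2\theta}$ and $K_0\lambda^{2t+1}\le1/K_0$. The idle address contributes nothing. Taking the product over the addresses gives $\chi^2(O\,\|\,\overline O)\le1$ for large $K_0$.

By Step 1, the null and alternative data are within $0.02$ in total variation. By Step 4, a successful tester would separate them by at least $1/3-0.03$. Hence $m^*>m_0/4$. Combining this with \eqref{eq:sizes}, \eqref{eq:lb1} and \eqref{eq:m0}, we conclude that $m^*\gtrsim(nK)^{-4\theta}\Psi=(nK)^{-\eta}\Psi$.
\end{proof}

\section{Proofs of Results for Related Testing Problems}\label{app:cor}

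\begin{proof}[Proof of Corollary \ref{cor:unif}]
For $\varepsilon\le K^{-3/8}$ we have $nK^{7/8}/\varepsilon\le n\sqrt K/\varepsilon^2$, so Theorem \ref{thm:main} gives the upper bound. Lemmas 4.3 and 4.4 of \cite{BCY} show that, for $d$ between a large constant and $c\log n$, distinguishing the uniform distribution from BNs in $\Bn$ that are $\varepsilon$-far from it requires $\Omega(n\sqrt K/\varepsilon^2)$ samples. Fact \ref{fact:tree} covers bounded $d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sep}]
On a common DAG, $\TV(P,Q)\le2n\max_{|S|\le d+1}\TV(P_S,Q_S)$, as noted in \cite{DP}. Apply the tester of \cite{CDVV} to every such $S$ with accuracy $\varepsilon/(2n)$, repeating it $O(d\log n)$ times to allow a union bound. This uses
\[
\Ot\Big(n^2\big(K^{2/3}/\varepsilon^{4/3}+\sqrt K/\varepsilon^2\big)\Big)=K^{1+o(1)}
\]
samples. For arbitrary graphs, $\varepsilon=K^{-1/4}$ lies in the third row of Table \ref{tab:summary}, so $\Psi=\Theta(nK^{9/8})$. Since $n=K^{o(1)}$ and $\eta$ is arbitrary, Theorem \ref{thm:main} gives $m^*=K^{9/8+o(1)}$.
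\end{proof}

\end{appendices}
\end{document}
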